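# One Scale, Two Directions: How Much Error Group-wise Quantization Scales Can Correct

Claude

*Autonomous unpublished manuscript*

## Abstract

Group-wise post-training quantization (PTQ) stores one scale for each group of weights. Under round-to-nearest (RTN) quantization, the scales are the only free parameters, yet fitting them to calibration data lets one group compensate for the errors of another. We ask how many calibration directions $K$ scales can cancel. Counting parameters suggests $K$. We show that, for large groups and randomly rotated data, the answer is $2K$. For every weight vector and every finite grid containing zero, all choices of scales leave an error proportional to the Hessian spectrum beyond index $(2+\eta)K$. Conversely, for Gaussian weights and bit-widths above a constant depending only on $\eta$, an efficient algorithm removes the leading $(2-\eta)K$ eigenvalues from the error. It costs at most a factor $1+\eta$ on the remaining ones, and it removes a number of eigenvalues proportional to $K$ even at 2 bits. For a fixed number of scales, $2K$ is the threshold at every bit-width for cancellation with non-vanishing probability. As a consequence, the existing independent and sequential objectives for group-wise scales lose an unbounded factor, already on Gaussian data.

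## 1 Introduction

PTQ replaces the weights of a trained model by points of a scaled low-bit grid. Error correction methods such as GPTQ [2] and Qronos [3] choose the grid assignments so that the rounding error avoids the directions that the activations amplify. They make one decision per weight.

Amboage et al. [1] study what can be achieved with one decision per group. Their algorithm PiSO optimizes a single RTN scale by sweeping the intervals on which the assignments are constant. For several groups, they optimize the scales independently or sequentially, since the joint sweep takes exponential time. In most of their group-wise experiments, RTN with sequential scales has lower perplexity than GPTQ with absmax scales. This suggests that scales perform error correction of their own, and raises the question we answer here:

*How many directions of the calibration data can $K$ RTN scales cancel?*

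With frozen assignments this is a least-squares problem, and the answer is $K$. Under RTN, the assignments jump as the scale moves. These jumps, which make the objective non-convex, double the answer.

**Contributions.** We give: (1) a lower bound, valid for all weights and all choices of scales, of at most two directions per scale (Theorem 3.1); (2) an efficient algorithm for joint scale selection that approaches this limit (Theorem 3.2); (3) the same threshold, with the exact error exponent, for a fixed number of scales at every bit-width (Theorem 3.3); and (4) a separation from the independent objective, the sequential objective, and least-squares refitting (Proposition 4.1).

## 2 Background and Related Work

**Notation.** A channel $\mathbf w\in\mathbb R^D$ consists of $K$ groups $\mathbf w_k\in\mathbb R^G$, with $D=KG$. The grid $\mathbb G=\{g_1<\dots<g_L\}$ contains $0$ and has midpoints $m_\ell=(g_\ell+g_{\ell+1})/2$. The $B$-bit grid is $\{-2^{B-1},\dots,2^{B-1}-1\}$. For $s\neq0$, $q(w;s)$ is the grid point nearest to $w/s$, with ties broken towards zero. It jumps at the *transition scales* $w/m_\ell$. We write

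$$\mathbf e_k(s)=s\,q(\mathbf w_k;s)-\mathbf w_k,\qquad \mathbf e(\mathbf s)=(\mathbf e_1(s_1),\dots,\mathbf e_K(s_K)).$$

For calibration data $\mathbf X$ with Hessian $\mathbf H=\mathbf X^\top\mathbf X$, the output error and the best data-free error are

$$E(\mathbf s)=\|\mathbf X\mathbf e(\mathbf s)\|^2,\qquad E_0=\inf_{\mathbf s}\|\mathbf e(\mathbf s)\|^2 .$$

A *Gaussian* vector or matrix has independent $N(0,1)$ entries. For the $B$-bit grid, $\delta>0$ denotes a minimizer of $d(s)=\mathbb E(s\,q(w;s)-w)^2$ for Gaussian $w$, and $\sigma^2=d(\delta)$. The constants $c,C>0$ are absolute unless a dependence is indicated.

**Model.** Random rotations are a common PTQ transform [4]. We call $\mathbf H$ *randomly rotated* if its eigenvalues $\lambda_1\ge\dots\ge\lambda_D\ge0$ are arbitrary and its eigenbasis is Haar distributed, independently of $\mathbf w$. For Gaussian weights, setting every scale to $\delta$ then gives expected error $\sigma^2\operatorname{tr}\mathbf H$. This is the baseline to improve on.

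**Scale selection.** Exact solvers for one scale are known for the data-free objective [5] and the output objective [1]. CDQuant [6] treats groups independently. JARQ [7] alternates least-squares fits of all scales with updates of the assignments, and guarantees monotone descent. Von Berg et al. [8] show that, for Gaussian weights and large effective rank, the normalized error of a single scale converges uniformly to the scalar Gaussian error.

Closest to our question, Saab, Zhang and Zhang [9] prove minimax lower bounds for group scaling when the calibration rank exceeds $K$. They allow arbitrary assignments and count one dimension per scale. When the rank is proportional to $K$, their bound is exponentially small in $G$, so it does not locate the threshold for RTN. We know of no earlier upper or lower bound that does.

**Techniques.** The number $2K$ has a classical counterpart: a $K$-parameter Wiener process in $\mathbb R^r$ hits points exactly when $r<2K$ [10]. Our covering and second-moment arguments follow the pattern of such hitting estimates.

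Our algorithm uses stochastic localization [11] in its Bayesian form [12]. It is modeled on incremental message passing [13, 14], analyzed by Gaussian conditioning [15], and initialized in the spirit of successive encoding for sparse regression codes [16]. The constant that governs it is an MMSE dimension [17] of the classical change-point problem [18]. We claim no novelty for these tools.

## 3 Methods

Both bounds come from one observation. Over a short range of scales, each transition changes a different coordinate of the assignment. Crossing $p$ transitions therefore moves the error vector by about $\sqrt p$ grid steps. The curve $s\mapsto\mathbf e_k(s)$ has the metric of a Brownian path, whose dimension is two. Appendix B contains all proofs.

### 3.1 At Most Two Directions per Scale

For a grid with $L\geq 2$ points, define $\Lambda=4\sum_{\ell<L}(g_{\ell+1}-g_\ell)/|m_\ell|$. For the $B$-bit grid, $\Lambda=O(B)$.

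**Theorem 3.1 (Lower bound).** *Fix any finite grid containing $0$, any $\mathbf w\ne\mathbf 0$, and $\eta\in(0,1]$. If $\mathbf H$ is randomly rotated, then with probability at least $1-2e^{-K}$,*

$$\inf_{\mathbf s}E(\mathbf s)\ \ge\ \frac{E_0}{9D}\left(\frac{c\,E_0}{\Lambda\|\mathbf w\|^2}\right)^{2/\eta}\sum_{j\ge(2+\eta)K}\lambda_j .$$

The infimum includes negative scales and scales above absmax. For Gaussian weights, a fixed bit-width and $G\ge2$, both $E_0$ and $\|\mathbf w\|^2$ are of order $D$ (Appendix B.4). The factor before the sum is then bounded away from zero as $K$ and $G$ grow.

### 3.2 An Algorithm That Approaches Two Directions per Scale

**Theorem 3.2 (Upper bound).** *For every $\eta\in(0,1]$ there is $c_\eta>0$ with the following property. Let $B\ge2$ and $\alpha=\min\{2-\eta,\ c_\eta B^{1/10}\}$. For Gaussian $\mathbf w$ and randomly rotated $\mathbf H$, Algorithm 1 (Appendix A) returns scales $\hat{\mathbf s}\in[\delta,2\delta]^K$ for the $B$-bit grid with*

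$$\mathbb E\,E(\hat{\mathbf s})\ \le\ (1+\eta)\,\sigma^2\sum_{j>\alpha K}\lambda_j\ +\ C_{B,\eta}\left(\frac1G+\frac{\log^2(2K)}{K}\right)\operatorname{tr}\mathbf H .$$

*After preprocessing shared by all channels, it uses $O_{B,\eta}(D(G+K\log K))$ operations per channel.*

In particular, $\alpha=2-\eta$ for all bit-widths above a constant that is independent of $K$ and $G$.

**Delaying the decisions.** Each group holds a distribution $\mu$ over candidate scales, and each candidate has a feature vector $\mathbf f(s)$. To *tilt* $\mu$ with strength $h$ and noise $\boldsymbol\omega\in\mathbb R^G$, we draw a fresh $s^\circ\sim\mu$ and set

$$\mu'(s)\ \propto\ \mu(s)\exp\Big(\sqrt h\,\langle\boldsymbol\omega,\mathbf f(s)\rangle-\tfrac h2\|\mathbf f(s)-\mathbf f(s^\circ)\|^2\Big).\tag{1}$$

For Gaussian $\boldsymbol\omega$, this is the posterior of $s^\circ$ given $\sqrt h\,\mathbf f(s^\circ)+\boldsymbol\omega$. Repeated tilts narrow the distribution. The algorithm takes the noise from the negative gradient of the current residual. Each round thus cancels that residual while creating a new one.

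**Where the factor two comes from.** The following informal calculation is made precise in Appendix B.3. Most groups use consecutive transition scales as candidates and their assignments as features. After total strength $t$, the remaining feature variance is $v(t)\approx2/t$. A round of strength $h$ can cancel a residual of norm $K\delta\sqrt h\,v$. In $r$ Gaussian directions, it creates a new residual of norm $\delta\sqrt{rKh|v'|}$. Cancellation keeps up as long as

$$r\ <\ K\,v^2/|v'|\ \approx\ 2K .$$

### 3.3 A Fixed Number of Scales

When $K$ is fixed, as in channel-wise quantization, the threshold $2K$ appears at every bit-width.

**Theorem 3.3 (Fixed $K$).** *Fix $B\ge2$ and $K,r\ge1$. Let $\mathbf w$ and $\mathbf X\in\mathbb R^{r\times D}$ be independent and Gaussian, and let $R=\inf_{\mathbf s}E(\mathbf s)/(rD)$. For every $x>0$, as $G\to\infty$:*

1. *if $r<2K$, then $\liminf\mathbb P(R\le G^{-2K/r})>0$;*
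2. *if $r>K$, then $\limsup\mathbb P(R<x\,G^{-2K/r})\le C_{B,K,r}\,x^{r/2}$;*
3. *if $r>2K$, then $\limsup\mathbb P(R<x)\le C_{B,K,r}\,x^{r/2-K}$.*

For $K<r<2K$, parts 1 and 2 identify the rate $G^{-2K/r}$. Part 3 shows that no decay in $G$ is possible beyond $2K$.

## 4 Comparison with Existing Scale Selection Rules

Let $\mathbf X_k$ be the columns of $\mathbf X$ belonging to group $k$. A *one-pass rule* orders the groups using only the norms $\|\mathbf X_k\|_F$. It then chooses each scale using only $\mathbf w$, these norms, and the blocks of the current and earlier groups. This covers the independent and sequential objectives of [1], including their importance ordering.

**Proposition 4.1.** *Let $\mathbf w$ and $\mathbf X\in\mathbb R^{r\times D}$ be independent and Gaussian, with $B,G\ge2$.*

1. *If $r\ge C_B$ and $rG\ge8K$, every one-pass rule has expected error at least $c_B\,rG\min\{r,K\}$.*
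2. *If the assignments are fixed independently of $\mathbf X$ and all scales are refitted by least squares, the expected error is at least $c_B(r-K)D$.*

Take $r=\lfloor\alpha K\rfloor$, with $\alpha$ as in Theorem 3.2, and let $K,G$ be large. The expected errors, divided by $\mathbb E\operatorname{tr}\mathbf H=rD$, are as follows.

| Rule | Normalized error |
|---|---|
| Independent or sequential objective | $\Omega(1)$ |
| Least-squares refit of data-free assignments, if $\alpha>1$ | $\Omega(1)$ |
| Algorithm 1 | $O(1/G+\log^2K/K)$ |

Thus both objectives of [1] lose a factor $\Omega(\min\{G,K/\log^2K\})$ at every bit-width.

## 5 Conclusion

A scale under RTN can cancel twice as many directions as a scale with frozen assignments. We proved that it cannot cancel more, and gave an efficient algorithm that approaches this limit by narrowing all scales together.

**Limitations and future work.** Our results concern the self-activation objective, with weights independent of the calibration directions. The constants are not optimized and we report no experiments, so we do not claim gains at group sizes such as 16 or 32. The bit-width that our proof needs for $\alpha=2-\eta$ is large. The best $\alpha$ at 2–4 bits as $K\to\infty$ remains open, as does the critical case $r=2K$.

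## Appendix A: Implementation Details

**Parameters.** Set $r=\lfloor\alpha K\rfloor$ and $\kappa=\eta/5$. Let $\epsilon>0$ be sufficiently small in terms of $\eta$ alone, and let $A=A(\epsilon)$ be given by Lemma B.5. If $K$ or $G$ is below a constant depending on $(B,\eta)$, the algorithm returns $\delta\mathbf 1$. From now on we assume that both are large.

**Preprocessing.** Let $\mathbf V_r$ contain the leading $r$ eigenvectors of $\mathbf H$. Draw a Gaussian $\mathbf Z'\in\mathbb R^{r\times D}$ and a Haar orthogonal $\mathbf O\in\mathbb R^{r\times r}$, and set

$$\mathbf Z=(\mathbf Z'\mathbf Z'^\top)^{1/2}\,\mathbf O\,\mathbf V_r^\top .$$

By the polar decomposition of a Gaussian matrix, $\mathbf Z$ is Gaussian. Given $\mathbf Z$, the leading $r$ eigenvectors form a uniformly random orthonormal basis of its row space. The remaining ones form such a basis of the orthogonal complement.

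**Regular groups.** Lemma B.3 provides constants $c_0,C_0$ and a finite set of scales $\mathcal S$. Let $n=\lfloor c_1\epsilon^2G/\sqrt B\rfloor$ for a small absolute constant $c_1$. Group $k$ is *regular* if:

- **(R1)** $\|\mathbf w_k\|^2\le2G$.
- **(R2)** For distinct $s,s'\in\mathcal S$, $\|\mathbf e_k(s)\|^2\le2C_0\delta^2G$ and $\|\mathbf e_k(s)-\mathbf e_k(s')\|^2\ge c_0\delta^2G/2$.
- **(R3)** Its first $n$ transition scales $\tau_1<\dots<\tau_n$ above $\tau_0=\delta$ each belong to a single weight, and for all $0\le a,b\le n$,
$$\tau_n\le(1+\epsilon2^{-B})\delta,\qquad|\tau_a-\tau_b|\le\tfrac14\epsilon\delta^2\sqrt{|a-b|/G}.$$

**Roles.** Irregular groups keep the scale $\delta$. We set aside two batches of regular groups, called *starters*, of sizes

$$K_1=\lceil\epsilon^2B^{-1/3}K\rceil,\qquad K_2=\lceil\epsilon^2B^{-3/5}K\rceil .$$

A starter begins with the uniform distribution on $\mathcal S$ and has features $\mathbf e_k(s)$. The other $K_3$ regular groups are *staircase groups*. Each begins with the uniform distribution on its own $\{\tau_0,\dots,\tau_n\}$ and has features $q(\mathbf w_k;s)$.

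**Schedule.** Let $t_j=(1+\kappa)^{j-2}A/n$, and let $J-1$ be the largest $j$ with $t_j\le\min\{1/A,K/n\}$. Then $J=O_\eta(\log K)$ and $4\le J<r$. To *commit* a group is to replace its distribution by a point mass at a sample from it.

| Round | Active groups | Update |
|---|---|---|
| $0$ | staircase | tilt with $h=t_2$ |
| $j=1,2$ | starter batch $j$ | tilt with $h=\log\lvert\mathcal S\rvert/(4C_0\delta^2G)$, then commit |
| $3\le j<J$ | staircase | tilt with $h=t_j-t_{j-1}$ |
| $J$ | staircase | commit |

Let $\bar{\mathbf e}_j$ be the mean of $\mathbf e(\mathbf s)$ under the distributions after round $j$. Put $\boldsymbol\Delta_0=\bar{\mathbf e}_0$ and $\boldsymbol\Delta_j=\bar{\mathbf e}_j-\bar{\mathbf e}_{j-1}$. A second subscript $k$ selects the block of group $k$. Let $\mathbf P_j$ project onto $\operatorname{span}(\bar{\mathbf e}_0,\dots,\bar{\mathbf e}_j)$ and $\boldsymbol\Pi_j$ onto $\operatorname{span}(\mathbf u_1,\dots,\mathbf u_j)$, with $\mathbf P_{-1}=\mathbf 0$ and $\boldsymbol\Pi_0=\mathbf 0$.

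**Algorithm 1: Joint scale selection**

1. If more than $\epsilon^2K$ groups are irregular, or $\|\mathbf e(\delta\mathbf 1)\|^2>2\sigma^2D$, return $\delta\mathbf 1$.
2. Perform round $0$ with fresh Gaussian noise.
3. For $j=1,\dots,J$:
   - Write $(\mathbf I-\boldsymbol\Pi_{j-1})\mathbf Z\bar{\mathbf e}_{j-1}=-T_j\mathbf u_j$, where $T_j\ge0$ and $\mathbf u_j$ is a unit vector orthogonal to $\mathbf u_1,\dots,\mathbf u_{j-1}$.
   - Draw a Gaussian $\boldsymbol\xi_j$ and set $\mathbf z_j=(\mathbf I-\mathbf P_{j-1})\mathbf Z^\top\mathbf u_j+\mathbf P_{j-1}\boldsymbol\xi_j$.
   - For $k=1,\dots,K$, apply the scheduled update, if any, with noise $\boldsymbol\omega_{j,k}$. Use $\boldsymbol\omega_{j,k}=\mathbf z_{j,k}$ until $\sum_{l<k}\langle\mathbf z_{j,l},\boldsymbol\Delta_{j,l}\rangle\ge T_j$ holds for the first time. Use fresh Gaussian noise for the rest of the round.
4. Return the committed scales.

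**Cost.** Checking regularity takes $O_B(G^2)$ operations per group. A tilt takes $O_B(G)$ operations, using prefix sums along the transitions for staircase groups. Each round is therefore dominated by two products with $\mathbf Z$, which gives the running time in Theorem 3.2.

## Appendix B: Proofs

We use the Sudakov–Fernique, Chevet and Gaussian Poincaré inequalities, and Gaussian concentration. We also use that, for a Gaussian $r\times D$ matrix with $r\le D$, each of the bounds $s_{\max}\le\sqrt D+\sqrt r+y$ and $s_{\min}\ge\sqrt D-\sqrt r-y$ on the singular values fails with probability at most $e^{-y^2/2}$. See [20] for background.

### B.1 The Lower Bound

Call a set $\mathcal C$ a *$\rho$-arc* if there is a map $\theta$ from $\mathcal C$ to an interval of length $\rho$ such that $\|\mathbf a-\mathbf b\|^2\le|\theta(\mathbf a)-\theta(\mathbf b)|$. A $\Theta$-arc is a union of at most $1+\Theta/\rho$ many $\rho$-arcs. A segment of length $\sqrt\rho$ is a $\rho$-arc.

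For a $\rho$-arc and Gaussian $\boldsymbol\xi$, let $W=\sup_{\mathbf a,\mathbf b\in\mathcal C}\langle\boldsymbol\xi,\mathbf a-\mathbf b\rangle$. Sudakov–Fernique comparison with Brownian motion gives $\mathbb EW\le2\sqrt{2\rho/\pi}$. Since $W$ is $\sqrt\rho$-Lipschitz in $\boldsymbol\xi$, its variance is at most $\rho$. Hence

$$\mathbb EW^2\le4\rho.\tag{2}$$

**Lemma B.1 (The RTN curve).** *The set $\{\mathbf e_k(s):s\ne0\}$ is a $\Lambda\|\mathbf w_k\|^2$-arc.*

*Proof.* Let $f(y)=y\,q(1;y)$ and $f(0)=0$, so that $s\,q(w;s)=wf(s/w)$ for $w\ne0$. Since $0\in\mathbb G$, the rounding error is at most $|w|$, so $0\le f\le2$.

Along either half-line away from the origin, $f$ starts at $0$, is nondecreasing between jumps, and eventually vanishes. At $y=1/m_\ell$ it drops by $(g_{\ell+1}-g_\ell)/|m_\ell|$. Its total variation is therefore twice the sum of the drops, which is $\Lambda/2$.

For each nonzero weight $w_i$ of the group, let $\nu_i(s)$ be the variation of $f(\cdot/w_i)$ on $(-\infty,s]$. All $\nu_i$ are nondecreasing, so $\theta(s)=2\sum_iw_i^2\nu_i(s)$ satisfies

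$$\|\mathbf e_k(s)-\mathbf e_k(s')\|^2\le2\sum_iw_i^2\,|f(s/w_i)-f(s'/w_i)|\le|\theta(s)-\theta(s')| .$$

Its range lies in $[0,\Lambda\|\mathbf w_k\|^2]$. ∎

**Lemma B.2 (One cell).** *Let $\mathcal C\subset\mathbb R^D$ be a product of $K$ many $\rho$-arcs on which $\|\mathbf e\|^2\ge E_0>0$. For Gaussian $\mathbf Z\in\mathbb R^{r\times D}$ with $r\ge K$,*

$$\mathbb P\Big(\inf_{\mathbf e\in\mathcal C}\|\mathbf Z\mathbf e\|^2<rK\rho\Big)\le(CK\rho/E_0)^{r/2}.$$

*Proof.* We may assume $4K\rho\le E_0$. Fix $\mathbf a\in\mathcal C$ and let $\mathbf P$ project onto $\mathbf a^\perp$. The diameter of $\mathcal C$ is at most $\sqrt{K\rho}\le\|\mathbf a\|/2$. Hence every $\mathbf e\in\mathcal C$ equals $\beta\mathbf a+\mathbf P(\mathbf e-\mathbf a)$ for some $\beta\ge1/2$.

The variable $\Omega=\sup_{\mathbf e\in\mathcal C}\|\mathbf Z\mathbf P(\mathbf e-\mathbf a)\|$ is independent of $\mathbf Z\mathbf a$. Projections do not increase Gaussian width, so Chevet's inequality and (2) give

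$$\mathbb E\Omega\le C\big(\sqrt{rK\rho}+K\sqrt\rho\big)\le 2C\sqrt{rK\rho}.$$

As $\Omega$ is $\sqrt{K\rho}$-Lipschitz in $\mathbf Z$, concentration gives $(\mathbb E\Omega^r)^{1/r}\le C'\sqrt{rK\rho}$.

The event in the statement implies $\|\mathbf Z\mathbf a\|\le2(\sqrt{rK\rho}+\Omega)$. By a volume bound, a Gaussian vector in $\mathbb R^r$ has norm at most $y\sqrt r$ with probability at most $(\sqrt e\,y)^r$. Applying this conditionally on $\Omega$ and taking expectations proves the claim. ∎

*Proof of Theorem 3.1.* We may assume $E_0>0$ and $(2+\eta)K\le D$. Let $\Theta=\Lambda\|\mathbf w\|^2\ge E_0$, let $x\in(0,1]$, and put $\rho=xE_0/K$. By Lemma B.1 and the AM–GM inequality, the set of all error vectors is a union of at most $(1+\Theta/(K\rho))^K$ products of $\rho$-arcs. For $r\ge K$, Lemma B.2 gives

$$\mathbb P\Big(\inf_{\mathbf s}\|\mathbf Z\mathbf e(\mathbf s)\|^2<xrE_0\Big)\le(Cx)^{r/2}\left(\frac{2\Theta}{xE_0}\right)^K.\tag{3}$$

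Take $x=(cE_0/\Theta)^{2/\eta}$. For $r\ge(2+\eta)K$, the right-hand side is at most $[\sqrt C(2c)^{1/(2+\eta)}]^r$. This is at most $e^{-r}$ for a small absolute $c$.

Generate the eigenvectors $\mathbf v_1,\dots,\mathbf v_D$ by applying Gram–Schmidt to the rows of a Gaussian $D\times D$ matrix. Its operator norm is at most $3\sqrt D$ except with probability $e^{-D/2}\le e^{-K}$. Apply (3) to its first $j$ rows, for every $j\ge j_0=\lceil(2+\eta)K\rceil$. With probability at least $1-2e^{-K}$, for all such $j$ and all $\mathbf s$,

$$\sum_{i\le j}\langle\mathbf v_i,\mathbf e(\mathbf s)\rangle^2\ge\frac{xjE_0}{9D}.$$

Summation by parts, with $\lambda_{D+1}=0$, now yields

$$E(\mathbf s)\ge\frac{xE_0}{9D}\sum_{j\ge j_0}j(\lambda_j-\lambda_{j+1})\ge\frac{xE_0}{9D}\sum_{j\ge j_0}\lambda_j .\qquad∎$$

### B.2 Gaussian Groups

Let $\phi$ be the standard Gaussian density.

**Lemma B.3 (Scalar estimates).** *There are absolute constants such that, for every $B\ge2$:*

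1. *$c\delta\le\sigma\le C\delta$ and $\delta\le C\sqrt B\,2^{-B}$.*
2. *$\sum_\ell|m_\ell|\phi(sm_\ell)\ge c_0/\delta^2$ for $s\in[\delta,2\delta]$.*
3. *There is a finite $\mathcal S\subset[\delta,2\delta]$ with $\delta\in\mathcal S$ and $\log|\mathcal S|\ge cB$ such that, for distinct $s,s'\in\mathcal S$,*
$$d(s)\le C_0\delta^2,\qquad\mathbb E\big(s\,q(w;s)-s'q(w;s')\big)^2\ge c_0\delta^2 .$$

*Proof.* Any finite set of bit-widths is covered by adjusting the constants and taking $\mathcal S=\{\delta,2\delta\}$. We therefore assume that $B$ is large.

*Part 1.* The clipping error $d_{\rm cl}(s)=\mathbb E\operatorname{dist}(w,[sg_1,sg_L])^2$ is decreasing, and $d_{\rm cl}(s)\le d(s)\le s^2/4+d_{\rm cl}(s)$. At $s=2\sqrt B/g_L$ we have $d_{\rm cl}(s)\le e^{-2B}$, so $\sigma\le C\sqrt B\,2^{-B}$. Moreover,

$$\sigma^2\ge\mathbb E\operatorname{dist}(w,\delta\mathbb Z)^2\ge c\min\{\delta,1\}^2,$$

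so $\delta\le C\sigma$. Since $d_{\rm cl}(\delta)\le\sigma^2\to0$, we have $\delta g_L\to\infty$ as $B\to\infty$.

For $a,y\ge0$ we have $\phi(y+2a)\le e^{-3a^2/2}\phi(y+a)$, and hence $d_{\rm cl}(2\delta)\le d_{\rm cl}(\delta)/2$. Thus $\sigma^2\le d(2\delta)\le\delta^2+\sigma^2/2$.

*Part 2.* There are at least $c/\delta$ midpoints in $[1/(4\delta),1/(2\delta)]$. Each contributes at least $\phi(1)/(4\delta)$.

*Part 3.* Let $N=\lfloor1/(2\delta)\rfloor$ and $\mathcal S=\{\delta(1+2i/N):0\le i\le N/4\}$. Part 1 gives $\log|\mathcal S|\ge cB$ and $d(s)\le\delta^2+\sigma^2\le3\delta^2$ on $\mathcal S$.

For $s>s'$ in $\mathcal S$, the number $\vartheta=s/s'-1$ lies in $[4/(3N),1/2]$. Each value $p\in\{1,\dots,N\}$ of $q(w;s)$ has probability at least $\delta\phi(1)$. When it occurs, the two quantized weights differ by at least $\operatorname{dist}(ps,s'\mathbb Z)\ge\delta|\sin\pi p\vartheta|/\pi$. Finally,

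$$\sum_{p=1}^N\sin^2\pi p\vartheta\ \ge\ \frac N2-\frac1{2\sin\pi\vartheta}\ \ge\ \frac N2-\frac1{4\vartheta}\ \ge\ \frac N4 .\qquad∎$$

**Lemma B.4 (Staircase structure).** *For fixed $B$ and $\epsilon\in(0,1)$, a Gaussian group is regular with probability tending to one as $G\to\infty$. In a regular group, the assignments $\mathbf q_a=q(\mathbf w_k;\tau_a)$ have increments $\mathbf q_a-\mathbf q_{a-1}$ that are signed unit vectors in distinct coordinates, and*

$$\|\mathbf e_k(\tau_b)-\mathbf e_k(\tau_a)-\delta(\mathbf q_b-\mathbf q_a)\|\le\epsilon\delta\,\|\mathbf q_b-\mathbf q_a\|.\tag{4}$$

*Proof.* Conditions (R1) and (R2) follow from Lemma B.3 and the law of large numbers.

The magnitudes of consecutive midpoints of the same sign have ratio at least $1+2^{1-B}$. Each weight therefore has at most one transition in the window $(\delta,(1+\epsilon2^{-B})\delta]$. Almost surely no two transitions coincide. By Lemma B.3(2), the number of transitions in a subinterval of length $y$ is binomial with mean at least $c_0yG/\delta^2$.

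Partition the window into intervals of length of order $G^{-3/4}$ and apply the Chernoff bound to each. With probability tending to one, every subinterval of length $y\ge G^{-2/3}$ then contains at least $c_0yG/(2\delta^2)$ transitions. By Lemma B.3(1), the whole window contains at least $c\epsilon G/\sqrt B\ge n$ of them. Also,

$$|\tau_a-\tau_b|\le\max\Big\{G^{-2/3},\ \frac{2\delta^2|a-b|}{c_0G}\Big\}.$$

Since $|a-b|\le c_1\epsilon^2G$, this gives (R3) for small $c_1$ and large $G$.

The tie-breaking rule makes the assignment right-continuous in $s>0$, which gives the claim about increments. The vector in (4) equals

$$(\tau_b-\delta)(\mathbf q_b-\mathbf q_a)+(\tau_b-\tau_a)\mathbf q_a .$$

Here $\tau_b-\delta\le\epsilon\delta/4$ and $\|\mathbf q_b-\mathbf q_a\|^2=|a-b|$. Moreover, $\|\mathbf q_a\|\le2\|\mathbf w_k\|/\delta\le3\sqrt G/\delta$. Condition (R3) now gives (4). ∎

For $a$ uniform on $\{0,\dots,n\}$ and $\mathbf y=\sqrt t\,\mathbf q_a+\boldsymbol\xi$ with Gaussian $\boldsymbol\xi$, define

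$$v(t)=\mathbb E\big\|\mathbf q_a-\mathbb E[\mathbf q_a\mid\mathbf y]\big\|^2 .$$

The next lemma uses Dufresne's identity [19]: for a standard Brownian motion $\beta$, the integral $\int_0^\infty e^{\beta_u-u/2}\,du$ has the law of $2/\gamma$, where $\gamma$ is exponential with mean one.

**Lemma B.5 (The constant two).** *For every $\epsilon>0$ there is $A\geq 1$ such that $|t\,v(t)-2|\le\epsilon$ whenever $A/n\le t\le1/A$.*

*Proof.* After an isometry, $\mathbf q_a$ has coordinates $\mathbf 1\{a\ge i\}$ for $1\le i\le n$. Thus $v(t)=\sum_i\mathbb E\,F_i(1-F_i)$, where $F_i=\mathbb P(a\ge i\mid\mathbf y)$.

Use the law of $\mathbf y$ given $a=i$ as a reference measure. The likelihood ratios of the values $i+p$ and $i-p$ are jointly distributed as $M_{pt}$ and $M'_{pt}$, where $M,M'$ are independent copies of $e^{\beta_u-u/2}$. Put

$$Y_i=t\sum_{p=0}^{n-i}M_{pt},\qquad Y_i'=t\sum_{p=1}^iM'_{pt}.$$

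Then $F_i=Y_i/(Y_i+Y_i')$, and the marginal law of $\mathbf y$ has density $(Y_i+Y_i')/(t(n+1))$ with respect to the reference measure. Consequently,

$$t\,v(t)=\frac1{n+1}\sum_{i=1}^n\mathbb E\,\frac{Y_iY_i'}{Y_i+Y_i'} .$$

For $t\le1$ we have $Y_i\le\bar Y:=2\sum_{j\ge0}\max_{[j,j+1]}M$, and $\mathbb E\sqrt{\bar Y}\le C\sum_je^{-j/8}<\infty$. All the integrands are therefore dominated by the integrable variable $\sqrt{\bar Y\bar Y'}$, with $\bar Y'$ defined likewise from $M'$.

Consider any sequence with $t\to0$ and $nt\to\infty$. All but $o(n)$ indices satisfy $\min\{i,n-i\}\ge\sqrt{n/t}$. Along any sequence of such indices, $Y_i\to\int_0^\infty M$ and $Y_i'\to\int_0^\infty M'$ almost surely. By dominated convergence and Dufresne's identity, the corresponding terms tend to $\mathbb E[2/(\gamma+\gamma')]=2$. ∎

### B.3 Analysis of Algorithm 1

Until the proof of Theorem 3.2, we fix a $\mathbf w$ for which Step 1 does not return. Constants in $O(\cdot)$ may depend on $B$ and $\eta$. We have $K_3\ge(1-4\epsilon^2)K$. By (R2) and (4), every choice $\mathbf s$ of candidates satisfies

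$$\|\mathbf e(\mathbf s)-\mathbf e(\delta\mathbf 1)\|\le C\epsilon\sigma\sqrt D.\tag{5}$$

Define $T_{J+1}$ and $\mathbf u_{J+1}$ as in Step 3. Let $\mathcal F_j$ be generated by the random draws of rounds $0,\dots,j$ and the products $\mathbf Z\bar{\mathbf e}_i$ and $\mathbf Z^\top\mathbf u_i$ for $i\le j$. Then $T_j$, $\mathbf u_j$ and $\mathbf p_j:=\mathbf P_{j-1}\mathbf Z^\top\mathbf u_j$ are $\mathcal F_{j-1}$-measurable.

**Lemma B.6 (Independent noise).**

1. *The vector $\mathbf z_j$ is Gaussian and independent of $\mathcal F_{j-1}$.*
2. *Given $\mathcal F_{j-1}$, the noises $\boldsymbol\omega_{i,k}$ with $i\ge j$ are independent Gaussian vectors.*
3. *There is a chi variable $\chi_j$ with $r-j+1$ degrees of freedom, independent of $\boldsymbol\Delta_{j-1}$, such that $T_j\le\chi_j\|\boldsymbol\Delta_{j-1}\|$ and $\|\mathbf p_j\|\le\chi_j$.*

*Proof.* The algorithm accesses $\mathbf Z$ only through products with vectors determined by earlier products and independent draws. Suppose the products so far have revealed $\mathbf Z\mathbf P$ and $\boldsymbol\Pi\mathbf Z$. By induction over the products, $(\mathbf I-\boldsymbol\Pi)\mathbf Z(\mathbf I-\mathbf P)$ is conditionally a Gaussian matrix between the two complementary subspaces. Indeed, each new product reveals at most one row or column of this block, in a basis determined by the past.

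Thus, given $\mathcal F_{j-1}$, the vector $(\mathbf I-\mathbf P_{j-1})\mathbf Z^\top\mathbf u_j$ is Gaussian on the range of $\mathbf I-\mathbf P_{j-1}$. This proves part 1. The decision to use $\mathbf z_{j,k}$ or fresh noise depends only on $\mathcal F_{j-1}$ and the earlier groups, which proves part 2.

For part 3, let $\mathbf b=(\mathbf I-\mathbf P_{j-2})\boldsymbol\Delta_{j-1}$. By construction, $(\mathbf I-\boldsymbol\Pi_{j-1})\mathbf Z\mathbf P_{j-2}=\mathbf 0$. If $\mathbf b\ne\mathbf 0$, set $\chi_j=\|(\mathbf I-\boldsymbol\Pi_{j-1})\mathbf Z\mathbf b\|/\|\mathbf b\|$. Then $T_j=\chi_j\|\mathbf b\|$ and $\mathbf p_j=-\chi_j\mathbf b/\|\mathbf b\|$. If $\mathbf b=\mathbf 0$, both vanish and we take an independent $\chi_j$. ∎

The strengths are deterministic, so the groups evolve independently, also conditionally on any $\mathcal F_j$. Tilts and commits preserve the expected distribution, so $\bar{\mathbf e}_j$ is a martingale. Successive tilts have the same law as successive posteriors under independent Gaussian observations, whose strengths add. After round $j$, for $2\le j<J$, a staircase group therefore has expected feature variance $v(t_j)$. Define

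$$\Gamma_j=\sum_k\langle\boldsymbol\omega_{j,k},\boldsymbol\Delta_{j,k}\rangle,\qquad\mathrm{gain}_j=\mathbb E\,\Gamma_j,\qquad\mathrm{cost}_j=\mathbb E\|\boldsymbol\Delta_j\|^2 .$$

**Lemma B.7 (Gain exceeds cost).** *If $\epsilon$ and $c_\eta$ are small enough in terms of $\eta$, then $\mathrm{gain}_j\ge\sqrt{r\,\mathrm{cost}_{j-1}}$ for $1\le j<J$. Moreover, $\mathrm{cost}_{J-1}+\mathrm{cost}_J=O(K+G)$.*

*Proof.* For a tilted group, Gaussian integration by parts in (1) gives

$$\mathbb E\langle\boldsymbol\omega_{j,k},\boldsymbol\Delta_{j,k}\rangle=\frac{\sqrt h}2\,\mathbb E\big\langle\mathbf f(s)-\mathbf f(s'),\ \mathbf e_k(s)-\mathbf e_k(s')\big\rangle,\tag{6}$$

where $s,s'$ are independent samples from $\mu'$. A subsequent commit does not change this expectation.

*Starters.* Let $M=|\mathcal S|\ge2$. Let $\mathbb E_0$ denote expectation when the observation is pure noise, and let $\mathcal L_s$ be the likelihood ratio of candidate $s$. By (R2), $\mathbb E_0\mathcal L_s^2=e^{h\|\mathbf e_k(s)\|^2}\le M^{1/2}$. Cauchy–Schwarz and $\sum_s\mu'(s)^2\le1$ give

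$$\mathbb P(s=s')=\mathbb E\,\mu'(s^\circ)=\frac1M\sum_{s\in\mathcal S}\mathbb E_0[\mathcal L_s\,\mu'(s)]\le M^{1/4}M^{-1/2}\le2^{-1/4}.$$

By (6) and (R2), for $j=1,2$,

$$\mathrm{gain}_j\ge cK_j\delta\sqrt{BG},\qquad\mathrm{cost}_j\le CK_j\delta^2G .$$

By (5) and Step 1, $\mathrm{cost}_0\le CK\delta^2G$.

*Staircase groups.* Let $3\le j<J$, so that $h=\kappa t_{j-1}$. Equations (4) and (6) and Lemma B.5 give

$$\mathrm{gain}_j\ge K_3(1-\epsilon)\delta\sqrt h\,v(t_j)\ge K_3\delta\,\frac{(1-\epsilon)(2-\epsilon)}{1+\kappa}\sqrt{\frac\kappa{t_{j-1}}} .$$

To bound the cost, split $\mathbf e_k(\tau_a)$ into $\delta\mathbf q_a$ and a remainder. By orthogonality of martingale increments, the first part contributes an increment with second moment $\delta^2(v(t_{j-1})-v(t_j))$. The second moment of the remainder's increment is at most its expected variance before the tilt. By (4), this is at most $\epsilon^2\delta^2v(t_{j-1})$. Minkowski's inequality and Lemma B.5 give

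$$\mathrm{cost}_j\le K_3\delta^2\big(\sqrt{2\kappa+3\epsilon}+2\epsilon\big)^2/t_j .$$

*Comparison.* For $4\le j<J$, these estimates bound $\mathrm{gain}_j^2/(K\,\mathrm{cost}_{j-1})$ from below by a function of $(\kappa,\epsilon)$ alone. As $\epsilon\to0$, this function tends to $2/(1+\kappa)^2>2-\eta$. Fix $\epsilon$ small enough that it exceeds $2-\eta$.

For $j=1,2,3$, the same ratio is bounded below, up to positive factors depending only on $\eta$, by

$$\frac{K_1^2B}{K^2},\qquad\frac{K_2^2B}{KK_1},\qquad\frac{Kn}{K_2G},$$

respectively. These have orders $B^{1/3}$, $B^{2/15}$ and $B^{1/10}$. For small $c_\eta$, every ratio is therefore at least $\alpha\ge r/K$.

Finally, (4) gives $\mathrm{cost}_J\le4K\delta^2v(t_{J-1})$. Both $\mathrm{cost}_{J-1}$ and $\mathrm{cost}_J$ are thus $O(K/t_{J-1})$, and $1/t_{J-1}\le(1+\kappa)\max\{A,n/K\}$. ∎

**Lemma B.8 (Final residual).** *We have $\mathbb E\|\mathbf Z\mathbf e(\hat{\mathbf s})\|^2=O(J^2D+K^2)$.*

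*Proof.* The vector $\mathbf Z\mathbf e(\hat{\mathbf s})=\mathbf Z\bar{\mathbf e}_J$ lies in the span of $\mathbf u_1,\dots,\mathbf u_{J+1}$. Its last coordinate is $-T_{J+1}$, and $\mathbb ET_{J+1}^2\le r\,\mathrm{cost}_J$.

For $j\le J$ we have $\langle\mathbf u_j,\mathbf Z\bar{\mathbf e}_{j-1}\rangle=-T_j$ and $\mathbf Z^\top\mathbf u_j=\mathbf z_j+\mathbf p_j-\mathbf P_{j-1}\boldsymbol\xi_j$. Therefore

$$\langle\mathbf u_j,\mathbf Z\bar{\mathbf e}_J\rangle=\underbrace{\langle\mathbf z_j,\boldsymbol\Delta_j\rangle-T_j}_{\rm(a)}+\underbrace{\langle\mathbf z_j,\bar{\mathbf e}_J-\bar{\mathbf e}_j\rangle}_{\rm(b)}+\underbrace{\langle\mathbf p_j,\bar{\mathbf e}_J-\bar{\mathbf e}_{j-1}\rangle}_{\rm(c)}-\underbrace{\langle\mathbf P_{j-1}\boldsymbol\xi_j,\bar{\mathbf e}_J-\bar{\mathbf e}_{j-1}\rangle}_{\rm(d)} .$$

Only regular groups move. For such a group, the difference of any two of its mean vectors has squared norm at most $8G$. Its inner product with a Gaussian vector is bounded in absolute value by the variable $W$ in (2), however the two are coupled. By Lemma B.1, that inner product has second moment $O(G)$.

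*Terms (b)–(d).* Given $\mathcal F_j$, the blocks of $\bar{\mathbf e}_J-\bar{\mathbf e}_j$ are independent and centered. Cross terms vanish, so (b) has second moment $O(KG)=O(D)$. Conditioning instead on $\mathcal F_{j-1}$ bounds the second moment of (c) by $8G\,\mathbb E\|\mathbf p_j\|^2\le8Gr=O(D)$. Since $\mathbf P_{j-1}$ has rank at most $j$, Cauchy–Schwarz bounds that of (d) by $8jD$.

*Term (a).* If the running sum never reaches $T_j$, then $|{\rm(a)}|=(T_j-\Gamma_j)_+$. Otherwise it first does so after some number $l\ge0$ of groups, and

$$|{\rm(a)}|\le\max_k|\langle\boldsymbol\omega_{j,k},\boldsymbol\Delta_{j,k}\rangle|+\Big|\sum_{k>l}\langle\mathbf z_{j,k},\boldsymbol\Delta_{j,k}\rangle\Big| .$$

The maximum has second moment $O(KG)$. After the switch, $\boldsymbol\Delta_{j,k}$ does not use $\mathbf z_{j,k}$. The last sum therefore consists of martingale differences, and it also has second moment $O(KG)$.

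It remains to bound $(T_j-\Gamma_j)_+$. For $j<J$, Lemmas B.6 and B.7 give

$$(T_j-\Gamma_j)_+\le(\chi_j-\sqrt r)_+\|\boldsymbol\Delta_{j-1}\|+\sqrt r\,\Big|\|\boldsymbol\Delta_{j-1}\|-\sqrt{\mathrm{cost}_{j-1}}\Big|+|\Gamma_j-\mathrm{gain}_j| .$$

Each summand has second moment $O(D)$:

- For the first, $\mathbb E(\chi_j-\sqrt r)_+^2\le\operatorname{Var}\chi_j\le1$ and $\|\boldsymbol\Delta_{j-1}\|^2=O(D)$.
- For the second, the random blocks are independent with squared norm at most $8G$. Hence $\operatorname{Var}\|\boldsymbol\Delta_{j-1}\|^2\le8G\,\mathrm{cost}_{j-1}$, and we apply $|\sqrt y-\sqrt{y'}|\le|y-y'|/\sqrt{y'}$.
- For the third, $\Gamma_j$ is a sum of $K$ independent terms of variance $O(G)$.

For $j=J$ we have $\mathrm{gain}_J=0$. The bound $(T_J-\Gamma_J)_+\le T_J+|\Gamma_J|$ then gives second moment $O(r\,\mathrm{cost}_{J-1}+D)$.

Summing over $j$ gives $O(J^2D+r(\mathrm{cost}_{J-1}+\mathrm{cost}_J))$. Lemma B.7 and $r\le2K$ complete the proof. ∎

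*Proof of Theorem 3.2.* When $K$ or $G$ is bounded, the output $\delta\mathbf 1$ satisfies the theorem for large $C_{B,\eta}$. Assume that both are large.

By Lemma B.4 and Chebyshev's inequality, Step 1 returns with probability $O(1/K)$. This event depends only on $\mathbf w$, and $\|\mathbf e(\delta\mathbf 1)\|^2/D$ has mean $\sigma^2$ and variance $O(1/D)$. By Cauchy–Schwarz, the event contributes $O(\operatorname{tr}\mathbf H/K)$ to the expected error.

Fix any other $\mathbf w$. Let $\hat{\mathbf e}=\mathbf e(\hat{\mathbf s})$, and let $\mathbf P$ project onto the row space of $\mathbf Z$. Averaging over the eigenvectors given $\mathbf Z$ yields

$$\mathbb E\,E(\hat{\mathbf s})\le\frac{\mathbb E\|\mathbf P\hat{\mathbf e}\|^2}r\sum_{j\le r}\lambda_j+\frac{\mathbb E\|\hat{\mathbf e}\|^2}{D-r}\sum_{j>r}\lambda_j .$$

Since $r\le D/16$, we have $s_{\min}(\mathbf Z)\ge\sqrt D/2$ except with probability $e^{-D/32}$. By Lemma B.8, the first coefficient is at most

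$$\frac{4\,\mathbb E\|\mathbf Z\hat{\mathbf e}\|^2}{rD}+O\Big(\frac{De^{-D/32}}r\Big)=O\Big(\frac{\log^2K}K+\frac1G\Big).$$

By (5), the second coefficient, integrated over these $\mathbf w$, is at most $(1+C\epsilon)^2\sigma^2/(1-2/G)$. This is at most $(1+\eta)\sigma^2$ for small $\epsilon$ and large $G$. ∎

### B.4 Fixed $K$ and Existing Rules

We first note that, for Gaussian weights and $G\ge2$, $\mathbb EE_0\ge c_BD$, and $E_0\ge c_BD$ with probability tending to one as $D\to\infty$. Indeed, giving each pair of weights in a group its own scale can only reduce the error. A Gaussian pair is almost surely at positive distance from the finitely many lines spanned by its possible assignments. So $E_0$ dominates a sum of $K\lfloor G/2\rfloor$ independent, identically distributed, positive variables.

*Proof of Theorem 3.3.* Constants in $O(\cdot)$ may depend on $B,K,r$. Part 3 follows from (3), since $E_0\ge c_BD$ and $\|\mathbf w\|^2\le2D$ with probability tending to one.

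*Part 2.* The curve $\mathbf e_k$ consists of $O(G)$ segments, of total length $\int_{\mathbb R}\|q(\mathbf w_k;s)\|\,ds$. The expected length is at most

$$\sqrt G\int_{\mathbb R}2^B\,\mathbb P(|w|>|s|/2)^{1/2}\,ds=O(\sqrt G).$$

Cut the segments into pieces of length at most $\sqrt\rho$, where $\rho=xG^{1-2K/r}$. Since $r>K$, this adds $o(G)$ pieces in expectation. The groups are independent, so the expected number of product cells is $O(G^K)$. On the event $E_0\ge c_BD$, Lemma B.2 bounds the probability for each cell by $O(x^{r/2}G^{-K})$. A union bound proves part 2.

*Part 1.* Take a small absolute $\epsilon$. With probability tending to one, all groups are regular and $\|\mathbf e(\delta\mathbf 1)\|^2\ge\sigma^2D/2$. Fix such weights.

For $\mathbf a\in\{0,\dots,n\}^K$, let $\mathbf e_{\mathbf a}$ be the error when group $k$ uses its scale $\tau_{a_k}$. By (4) and (R1), $\sigma\sqrt D/2\le\|\mathbf e_{\mathbf a}\|\le\sqrt{2D}$. The event

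$$\mathcal A_{\mathbf a}=\{\|\mathbf X\mathbf e_{\mathbf a}\|^2\le G^{1-2K/r}\}$$

therefore has probability of order $G^{-K}$. The number $N$ of these events that occur has $\mathbb EN$ bounded away from zero.

Let $p=\|\mathbf a-\mathbf b\|_1\ge1$. By (4), $\mathbf e_{\mathbf b}-\mathbf e_{\mathbf a}$ is within $\epsilon\delta\sqrt p$ of $\delta\mathbf y$, where $\mathbf y$ has $p$ entries $\pm1$ and all others zero. A weight with a transition in the window of (R3) is not clipped anywhere in that window, since its ratio to the scale stays within $1/2$ of a midpoint. The entries of $\mathbf e_{\mathbf a}$ on the support of $\mathbf y$ thus have magnitude at most $\delta$. As $p\le nK\le\epsilon^2D$,

$$\frac{|\langle\mathbf y,\mathbf e_{\mathbf a}\rangle|}{\|\mathbf e_{\mathbf a}\|}\le\frac{2\delta p}{\sigma\sqrt D}\le C\epsilon\sqrt p .$$

Hence $\mathbf e_{\mathbf b}$ has distance at least $\delta\sqrt p/2$ from the line spanned by $\mathbf e_{\mathbf a}$. It follows that $\mathbb P(\mathcal A_{\mathbf b}\mid\mathcal A_{\mathbf a})=O(G^{-K}(G/p)^{r/2})$. There are $O(p^{K-1})$ indices $\mathbf b$ at distance $p$. Since $r<2K$,

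$$\sum_{\mathbf b\ne\mathbf a}\mathbb P(\mathcal A_{\mathbf b}\mid\mathcal A_{\mathbf a})=O\Big(G^{r/2-K}\sum_{p\le nK}p^{K-1-r/2}\Big)=O(1).$$

Thus $\mathbb EN^2=O(\mathbb EN)$, and $\mathbb P(N>0)\ge(\mathbb EN)^2/\mathbb EN^2$ is bounded away from zero. ∎

*Proof of Proposition 4.1.* In this proof, $c$ and $C$ may depend on $B$.

*Part 1.* Apply (3) to a single group, with $r\ge3$ and the choice of $x$ made there for $\eta=1$. Jensen's inequality gives

$$\mathbb E\inf_s\|\mathbf X_k\mathbf e_k(s)\|^2\ge cr\,\mathbb E\frac{E_0^3}{\|\mathbf w_k\|^4}\ge cr\,\frac{(\mathbb EE_0)^3}{G^2}\ge c'rG,$$

where $E_0$ refers to that group. For any fixed unit vector $\mathbf u$, Lemma B.1 and (2) give $\mathbb E\sup_s\langle\mathbf u,\mathbf X_k\mathbf e_k(s)\rangle^2\le CG$.

Since $rG\ge8K$, Chebyshev's inequality shows that all ratios $\|\mathbf X_k\|_F^2/(rG)$ lie in $[1/4,4]$ with probability at least $1/2$. Condition on such norms, which fixes the order. The blocks remain independent. By homogeneity, the two expectations above change by a factor of at most $4$.

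Let $y_k$ be the expected squared residual of the first $k$ groups. The residual of the first $k-1$ groups is independent of $\mathbf X_k$ given $\mathbf w$. Expanding the square and applying Cauchy–Schwarz gives

$$y_k\ge y_{k-1}-C\sqrt{Gy_{k-1}}+crG .$$

Put $y_*=(cr/(2C))^2G$. If $y_{k-1}\le y_*$, then $y_k\ge y_{k-1}+crG/2$. If $y_{k-1}>y_*$ and $r\ge4C^2/c$, then $y_k\ge y_{k-1}/2>y_*/2$. By induction, $y_K\ge\min\{crGK/2,\ y_*/2\}$.

*Part 2.* With fixed assignments, the quantized vectors form a subspace $F$ of dimension at most $K$. Let $\mathbf w^\perp$ be the component of $\mathbf w$ orthogonal to $F$. For each choice of scales, RTN minimizes the weight error, so $\|\mathbf w^\perp\|^2\ge E_0$.

The least-squares residual is the projection of $\mathbf X\mathbf w^\perp$ onto $(\mathbf XF)^\perp$. Given $\mathbf w$ and $F$, the vector $\mathbf X\mathbf w^\perp$ is independent of $\mathbf XF$. The expected squared residual is therefore at least $(r-K)\,\mathbb EE_0$. ∎
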